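# Budget Violation Proportional to the Noise in Fixed-Dimensional Constrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the budget violation of constrained online convex optimization, the largest overspend over any window, depends on the size of the feedback noise. The constraints are adversarial and share a fixed feasible action. Their values and gradients carry unbiased errors with known standard deviation bounds $\sigma,\tau\le1$. The best previous guarantee in this model is $O(\sqrt{T\log T})$, however small the noise. We prove three results, in expectation and for fixed dimension $d$.

First, with exact constraint gradients and Gaussian value noise, $O(\sqrt T)$ regret is compatible with violation $(1+o(1))\sigma\sqrt{T\log T}+O(\log^2T)$, and the leading constant $1$ is optimal. Finite variance alone gives the constant $5/2$. Second, if the adversary sees the current action and $d\ge3$, the optimal violation under $\widetilde O(\sqrt T)$ regret is $\widetilde\Theta(1+(\sigma+\tau)\sqrt T)$. Third, if the adversary sees only the past, it is $\widetilde\Theta(1+\sigma\sqrt T)$. This last rate needs no gradients: one noisy loss value and one noisy constraint value per round suffice. All upper bounds are polynomial in $d$.

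## 1 Introduction

A learner repeatedly picks an action $x_t$, pays a convex loss $\ell_t(x_t)$, and overspends a resource by $v_t=\gamma_t(x_t)$, where $\gamma_t$ is convex and may be negative. It wants low regret against an action that never overspends. It also wants a small *budget violation*

$$\mathrm{WCV}_T=\max\Big\{0,\ \max_{1\le s\le n\le T}\sum_{t=s}^nv_t\Big\}.$$

Aggarwal (2026) studies this problem when the loss gradient, constraint gradient and constraint value are all noisy. The LEDGER algorithm of that paper has regret $O(\sqrt T)$ and violation $O(\sqrt{T\log T})$. The accompanying lower bound is $\Omega(\sigma\sqrt{T\log T})$, where $\sigma$ is the value noise. The two agree only for constant $\sigma$, and the interpolation to vanishing noise is left open there.

Does a more accurate meter reduce the overspend? If so, must the gradients become more accurate as well? We answer both questions. The second answer depends on whether the adversary is *informed* of the current action or *blind* to it.

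| Feedback | Adversary | Regret | Budget violation |
|---|---|---|---|
| Noisy values and gradients (Aggarwal, 2026) | either | $O(\sqrt T)$ | $O(\sqrt{T\log T})$ |
| Gaussian value noise, exact constraint gradients | either | $O(\sqrt T)$ | $(1+o(1))\sigma\sqrt{T\log T}+O(\log^2T)$ |
| Value noise $\sigma$, gradient noise $\tau$, $d\ge3$ | informed | $O(\sqrt T)$ | $\widetilde\Theta(1+(\sigma+\tau)\sqrt T)$ |
| Value noise $\sigma$, noisy gradients or none | blind | $\widetilde O(\sqrt T)$ | $\widetilde\Theta(1+\sigma\sqrt T)$ |

Table 1: Expected guarantees for fixed $d$ under common feasibility. The last three rows are proved here. Tildes hide powers of $\log T$.

**Contributions.**

1. **The exact leading term.** With exact constraint gradients and Gaussian value noise, regret of order $R\ge\sqrt T$ costs violation $\sigma\sqrt{2T\log(T/R)}$, up to explicit remainders (Theorems 3.1(a) and 4.2). Neither the regret nor this leading term depends on $d$.
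2. **A second obstruction.** For $d\ge3$, an informed adversary turns gradient noise into violation $\Omega(\tau\sqrt{T\log T})$ at square-root regret, even when values are exact (Theorem 3.1(b)). So LEDGER's rate is optimal in its general model even at $\sigma=0$.
3. **Values suffice against a blind adversary.** Randomization removes the second obstruction. Regret $\widetilde O(\sqrt T)$ and violation $\widetilde O(1+\sigma\sqrt T)$ are attainable from finite-variance values alone, with factors polynomial in $d$ (Theorem 4.3).

**Technical approach.** Earlier analyses pay for $\sum_tv_t^2$ as though it were noise. That sum can be linear in $T$ even when $\sigma=0$, because overspending and underspending may alternate. We give the primal learner a curved version of the constraint with the same feasible set. The curvature earns a credit proportional to $v_t^2$. A potential with two exponential rates spends this credit on the true fluctuations, so only the measurement error is charged at the $\sqrt T$ scale. Without gradients, earning the credit requires bandit regret governed by the sum of squared observations. We obtain such a bound by a cutting method based on tilted averages of tangent planes.

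**Related work.** With exact feedback, Sinha and Vaze (2024) use exponential potentials to obtain $\widetilde O(\sqrt T)$ violation, and Sarkar and Sinha (2026) obtain $O(\sqrt T)$ in fixed dimension. With bandit feedback, Sarkar et al. (2025) obtain $\widetilde O(T^{3/4})$ regret and violation. These papers bound $\sum_t[v_t]_+$. Under noise of constant size, that sum and the regret cannot both be polynomially sublinear (Aggarwal, 2026).

We take the clipped reflected balance, its transfer to true windows, and the instances of Theorem 3.1(a) from Aggarwal (2026). Our charge on new peaks plays the role of the adaptive regularizer of Yu et al. (2026). Our gradient learner is a weighted Online Newton Step (Hazan et al., 2007), and quadratic surrogates of this kind appear in van Erven and Koolen (2016).

Our value-only learner uses the sphere estimator of Flaxman et al. (2005). Shrinking the domain and restarting after negative regret are ideas of Hazan and Li (2016) and Bubeck et al. (2017). Fokkema et al. (2024) and Bakhtiari et al. (2026) achieve much better dimension dependence for bandits without budget constraints. Their stated bounds scale with the horizon, which is not enough for our reduction.

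## 2 Setting

Let $T\ge3$, and let $\mathcal K\subset\mathbb R^d$ be a convex body of diameter at most $1$. The functions $\ell_t,\gamma_t$ are convex and $1$-Lipschitz. We assume *common feasibility*: some deterministic $u\in\mathcal K$ satisfies $\gamma_t(u)\le0$ for all $t$, almost surely. For any such $u$, write

$$\mathrm{Reg}_n=\sum_{t\le n}\big(\ell_t(x_t)-\ell_t(u)\big).$$

Logarithms are natural, and $[a]_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute unless $d$ is said to be fixed.

**Feedback.** Let $\mathcal F_t$ contain the past, the current functions, and the learner's current random draw and action. It also contains subgradients $p_t$ of $\ell_t$ and $q_t$ of $\gamma_t$ at $x_t$. The learner observes $\tilde p_t$, $\tilde q_t$ and $\tilde v_t=v_t+\varepsilon_t$. Conditionally on $\mathcal F_t$, these have means $p_t,q_t,v_t$, and

$$\mathbb E\|\tilde p_t\|^2\le1,\qquad \mathbb E\|\tilde q_t\|^2\le1,\qquad \mathbb E\|\tilde q_t-q_t\|^2\le\tau^2,\qquad \mathbb E\varepsilon_t^2\le\sigma^2 .$$

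The horizon and $\sigma,\tau\in[0,1]$ are known. The errors may be dependent, and their laws may vary with the history and the action. The case $\tau=1$ is the normalized feedback model of Aggarwal (2026). We call the value noise *light* if $\mathbb E[\varepsilon_t^4\mid\mathcal F_t]\le3\sigma^4$. Gaussian noise is light.

Under *value-only feedback* the learner receives just $\tilde v_t$ and a number $\tilde\ell_t$, where $\mathbb E[\tilde\ell_t\mid\mathcal F_t]=\ell_t(x_t)$ and $\mathbb E[\tilde\ell_t^2\mid\mathcal F_t]\le1$.

**Adversaries.** An *informed* adversary chooses $\ell_t,\gamma_t$ after seeing $x_t$. A *blind* adversary may use the entire past, but the learner's round-$t$ draw is independent of the field $\mathcal H_t$ generated by the past and $\ell_t,\gamma_t$. Neither adversary sees the current errors. Predictability and stopping times refer to the filtration of completed rounds.

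**Feasibility and local comparison.** Convexity and $\|q_t\|\le1$ give

$$v_t\le a_t:=\langle q_t,x_t-u\rangle\in[-1,1].\tag{1}$$

No lower bound on $v_t$ is assumed.

## 3 Statistical limits

The lower bounds use the box $\mathcal K_d=[0,\frac12]^{\min\{d,3\}}\times[0,\frac1{2\sqrt d}]^{[d-3]_+}$, whose diameter is at most $1$.

**Theorem 3.1 (Value and gradient obstructions).** Let $R_T\ge1$, and suppose $\mu_0:=\sqrt{2\log(T/(4R_T))}\ge4$. In each class below, a learner with expected regret at most $R_T$ throughout the class has the stated violation on some instance of it.

(a) For functions fixed in advance, exact gradients and $N(0,\sigma^2)$ value noise,
$$\mathbb E\,\mathrm{WCV}_T\ge\sigma\sqrt T\,\big(\mu_0-\sqrt{2\log\mu_0}-2\big).$$

(b) For $d\ge3$, an informed adversary, exact values and gradient noise $\tau$,
$$\mathbb E\,\mathrm{WCV}_T\ge\tau\sqrt T\,(\mu_0-3)/1600.$$

Both statements hold even if the loss is known.

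*Proof mechanism.* Part (a) is a Gaussian test with a truncated likelihood ratio. In part (b), the adversary hides a feasible point of zero loss. On each round it rescales a cone centered at that point, so that the observed value agrees with an instance having no such point. Only the noisy gradients can then separate the two instances. Appendix A has the proofs.

A blind adversary can compute the action of a deterministic learner. Part (b) therefore also applies to deterministic learners facing blind adversaries.

## 4 Achievable guarantees

### 4.1 A balance with two exponential rates

A *primal learner* is given a predictable weight $w_t\in(0,T^2]$ before each round. For a scale $B\ge4(1+\sigma)$, put

$$v_t^\circ=\max\{v_t,-2B\},\qquad \varphi(y)=y+\frac{y^2}{8B}.$$

Let $R\ge\sqrt T$, $A\ge16B$ and $0\le b\le B$. Call the learner *$(R,A,B,b)$-curved* if, for all such weights and all stopping times $1\le\nu\le T$,

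$$\mathbb E\Big[\frac{\mathrm{Reg}_\nu}R+\sum_{t\le\nu}w_t\big(\varphi(v_t^\circ)-b\big)\Big]\le1+A\,\mathbb E\max_{t\le\nu}w_t.\tag{2}$$

Given $\theta\in(0,1]$, define

$$\lambda=2\log\Big(e+\frac TR\Big),\qquad \alpha=\min\Big\{\frac{\sqrt{\lambda/T}}\sigma,\frac1A\Big\},\qquad \beta=\frac1{16B},\qquad F=\frac{\log T}\beta,$$

$$M=1+\frac\theta\alpha,\qquad r_0=\tfrac12\alpha\sigma^2e^{\alpha M},\qquad r=r_0+b+\frac{(r_0+b)^2}{2B}.$$

When $\sigma=0$, take $\alpha=1/A$. The potential $\Phi$ is determined by

$$\Phi''(q)=\frac{\alpha^2}\lambda\min\{e^{\alpha q},e^{\beta q}\},\qquad\Phi(-\infty)=\Phi'(-\infty)=0.$$

> **Algorithm 1: two-rate balance.** Start with $Q_0=-F$ and $P_0=1/\alpha$. On round $t$:
>
> 1. Give $w_t=\min\{\Phi'(Q_{t-1}),T^2\}$ to the primal learner and play its action.
> 2. Set $Y_t=\max\{Q_{t-1}+\min\{\tilde v_t,M\}-r,\,-F\}$.
> 3. Set $P_t=P_{t-1}+[Y_t-P_{t-1}]_+/(1+2A\alpha)$ and $Q_t=\min\{Y_t,P_t\}$.

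Above zero, the slow rate $\alpha$ is tuned to the noise. Below zero, the fast rate $\beta$ makes the weight negligible at the floor while keeping $\Phi''\le\beta\Phi'$. That inequality lets the quadratic credit in (2) pay for the true fluctuations. Step 3 withholds part of each rise above the previous peak, which pays for the right side of (2).

**Proposition 4.1 (From curvature to budget control).** With an $(R,A,B,b)$-curved learner, Algorithm 1 has $\mathbb E\,\mathrm{Reg}_T\le11R$ and

$$\mathbb E\,\mathrm{WCV}_T\le\kappa\,\sigma\sqrt{2T\log(e+T/R)}+O\big(\sigma\sqrt T+bT+A\log T\big).$$

The choice $\theta=1/4$ gives $\kappa=5/2$. For light noise, $\theta=\lambda^{-1/2}$ gives $\kappa=1$.

The proof is in Appendix B.

### 4.2 The exact leading term with gradients

Write $\bar v_t$ for $\tilde v_t$ clipped to $[-2B,2B]$.

> **Algorithm 2: Newton primal learner.** Set $B=4(1+\sigma T^{1/4}+\tau\sqrt T)$ and $S_0=I$, and choose any $x_1\in\mathcal K$. After round $t$, set
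> $$g_t=\frac{\tilde p_t}R+w_t\Big(1+\frac{\bar v_t}{2B}\Big)\tilde q_t,\qquad S_t=S_{t-1}+\frac{w_t}{2B}\tilde q_t\tilde q_t^\top.$$
> Let $x_{t+1}$ be the projection of $x_t-S_t^{-1}g_t$ onto $\mathcal K$ in the norm defined by $S_t$.

**Theorem 4.2 (Noisy values and gradients).** Let $R\ge2\sqrt T$. Against either adversary, Algorithms 1 and 2 give $\mathbb E\,\mathrm{Reg}_T\le11R$ and

$$\mathbb E\,\mathrm{WCV}_T\le\kappa\,\sigma\sqrt{2T\log(e+T/R)}+O\Big(\sigma\sqrt T+d\log^2(dT)\,\big(1+\sigma T^{1/4}+\tau\sqrt T\big)\Big).$$

Here $\kappa=1$ for light noise and $\kappa=5/2$ in general.

For $R=2\sqrt T$ the first term is $\kappa\sigma\sqrt{T\log T}+O(\sigma\sqrt T)$. The proof is in Appendix C.

### 4.3 Removing the gradients

**Theorem 4.3 (Values suffice).** Against a blind adversary, a randomized learner with value-only feedback achieves

$$\mathbb E\,\mathrm{Reg}_T=O\big(d^7\sqrt T\log^3T\big),\qquad \mathbb E\,\mathrm{WCV}_T=O\big(d^{14}(1+\sigma\sqrt T)\log^7T\big).$$

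The same holds if the learner observes only $(\tilde p_t,\tilde v_t)$.

*Proof mechanism.* The primal learner runs one-point gradient descent, smoothing at a radius that is a $1/\mathrm{poly}(d,\log T)$ fraction of its current region. The smoothing bias is proportional to the trace of a matrix that it can estimate. If that matrix grows large, tilted averages of tangent planes certify that half the region is bad, and the learner removes it. Every estimator is bounded by a fixed multiple of the observation, so the regret is governed by squared observations. Appendix D gives the algorithm and proof.

### 4.4 Consequences for the minimax violation

Fix $d$ and the domain $\mathcal K_d$. For a class of instances, let $\mathfrak B_T$ be the smallest worst-case expected violation among learners whose worst-case expected regret is at most $\sqrt T\log^4T$. The bounds $\sigma,\tau$ may depend on $T$.

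**Corollary 4.4.** As $T\to\infty$:

1. Suppose the noise is light and $(1+\tau\sqrt T)\log^{3/2}T=o(\sigma\sqrt T)$. Against either adversary, $\mathfrak B_T=(1+o(1))\,\sigma\sqrt{T\log T}$.
2. Against an informed adversary with $d\ge3$, $\mathfrak B_T=\widetilde\Theta(1+(\sigma+\tau)\sqrt T)$. If $\tau=1$, then $\mathfrak B_T=\Theta(\sqrt{T\log T})$ for every $\sigma\in[0,1]$.
3. Against a blind adversary, $\mathfrak B_T=\widetilde\Theta(1+\sigma\sqrt T)$ for every $\tau$, and also under value-only feedback.

*Proof.* Apply Theorem 3.1, in which $\mu_0=(1+o(1))\sqrt{\log T}$, together with Theorems 4.2 and 4.3. For the constant term, let $\gamma_1(x)$ be $x^{(1)}$ or $\frac12-x^{(1)}$, where $x^{(1)}$ is the first coordinate, and let all later constraints vanish. One of these instances forces expected violation at least $1/4$. For $\tau=1$ we also use Theorem 4.1 of Aggarwal (2026), which in this setting gives expected regret $O(\sqrt T)$ and expected violation $O(\sqrt{T\log T})$. ∎

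**Scope of the guarantees.** The bounds are in expectation, for a fixed comparator and known noise bounds. The leading constant is determined only in the regime of item 1. The $\widetilde\Theta$ statements leave logarithmic gaps, and the exponents in Theorem 4.3 are not optimized. We prove no gradient-noise lower bound for $d\le2$.

## 5 Conclusion

In fixed dimension, a more accurate meter reduces the unavoidable overspend in proportion to its error, down to a polylogarithmic floor. For $d\ge3$, an informed adversary can cancel this gain unless the gradients are also accurate. Against a blind adversary, the gain survives, up to logarithms, with no gradients at all.

## A Proofs of the lower bounds

**Lemma A.1 (Truncated test).** Let $0<z<\mu_0$ and $\mu=\mu_0-z$. Under $\mathbb P$, let $\xi_t$ be fresh standard Gaussian vectors and let $s_t$ be determined before $\xi_t$. Suppose that, on an event $G$,

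$$\sum_t\|s_t\|^2\le\mu^2,\qquad\frac{d\mathbb P'}{d\mathbb P}=\exp\Big(-\sum_t\langle s_t,\xi_t\rangle-\tfrac12\sum_t\|s_t\|^2\Big).$$

If $Z\in[0,1]$ and $\mathbb E'Z\le4R_T/T$, then $\mathbb EZ\le\mathbb P(G^c)+2e^{-z^2/2}$.

*Proof.* The Gaussian exponential martingale with parameter $z/\mu$ gives
$$\mathbb P\Big(G,\ \sum_t\langle s_t,\xi_t\rangle>\mu z\Big)\le e^{-z^2/2}.$$
On the rest of $G$, the density is at least $e^{-\mu z-\mu^2/2}=e^{z^2/2}\cdot4R_T/T$. That part therefore contributes at most $e^{-z^2/2}$ to $\mathbb EZ$. ∎

We use $\mu^2\le2\log(T/4)\le T/4$ below. Each part of Theorem 3.1 is trivial when its noise level is zero.

*Proof of Theorem 3.1(a).* Take $z=\sqrt{2\log\mu_0}$ and $\rho=\sigma\mu/\sqrt T\le1/2$. The loss is $\ell(x)=\frac12-x^{(1)}$. The constraint is $2\rho x^{(1)}$ under $\mathbb P$ and $2\rho x^{(1)}-\rho$ under $\mathbb P'$.

Let $Z=\frac2T\sum_t\ell(x_t)$. Every action is feasible under $\mathbb P'$, so $\mathbb E'Z\le2R_T/T$. Lemma A.1 with $s_t=\rho/\sigma$ gives $\mathbb EZ\le2/\mu_0$. Under $\mathbb P$ the violation equals $\rho T(1-Z)$, so its mean is at least $\sigma\sqrt T(\mu-2)$. ∎

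*Proof of Theorem 3.1(b).* All functions, distances and errors involve only the first three coordinates. Take $z=3$, $\rho=\tau\mu/(200\sqrt T)$ and $\ell(x)=[\frac14-x^{(1)}]_+$. The constraint-gradient error is $N(0,\frac{\tau^2}4I_3)$, and all other feedback is exact.

Draw $u$ uniformly from $[\frac14,\frac12]\times[0,\frac12]^2$, so its density is $16$. Under $\mathbb P$ the constraint is $\rho x^{(1)}$, and play is independent of $u$. Under $\mathbb P'$ it is

$$\gamma_t(x)=\min\Big\{\frac12,\frac{\rho x_t^{(1)}}{\|x_t-u\|}\Big\}\,\|x-u\|,$$

with coefficient $1/2$ if $x_t=u$. All constraint gradients have norm at most $1/2$, so the moment conditions hold. For each $u$, the second instance has the fixed feasible action $u$, which has zero loss. Hence $Z=\frac4T\sum_t\ell(x_t)$ satisfies $\mathbb E'Z\le4R_T/T$.

While $\|x_t-u\|\ge\rho$, both instances return the value $\rho x_t^{(1)}$. Let $s_t$ be the first instance's gradient minus the second's, divided by $\tau/2$. Then $\|s_t\|\le3\rho/(\tau\|x_t-u\|)$. Let $G$ be the event that $\|x_t-u\|\ge\rho$ for all $t$ and $\sum_t\|s_t\|^2\le\mu^2$. On $G$, the likelihood ratio has the form required by Lemma A.1.

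Under $\mathbb P$, integrating over $u$ gives $\mathbb E\|x_t-u\|^{-2}\le16\cdot4\pi$. Therefore

$$\mathbb E\sum_t\|s_t\|^2\le\frac{576\pi\rho^2T}{\tau^2}\le\frac{\mu^2}{20},\qquad\mathbb P\big(\exists t:\|x_t-u\|<\rho\big)\le\frac{64\pi}3T\rho^3\le\frac1{20}.$$

The last step uses $\mu^3\le(2\log T)^{3/2}\le4\sqrt T$. By Markov's inequality $\mathbb P(G^c)\le1/10$, and Lemma A.1 gives $\mathbb EZ\le1/2$. Under $\mathbb P$,
$$\mathrm{WCV}_T=\rho\sum_tx_t^{(1)}\ge\rho T(1-Z)/4,$$
whose mean is at least $\rho T/8$. ∎

## B Analysis of the balance

We prove Proposition 4.1. The definitions give

$$2\le\lambda\le T,\qquad\alpha\le\beta,\qquad\alpha M\le2,\qquad r_0\le4\sigma\sqrt{\lambda/T}\le B.$$

Hence $r\le2(r_0+b)$, and so

$$r-r^2/(8B)\ge r_0+b.\tag{3}$$

Integration gives $\lambda\Phi'(q)=\alpha^2e^{\beta q}/\beta$ for $q\le0$, and $\lambda\Phi'(q)=\alpha^2/\beta+\alpha(e^{\alpha q}-1)$ for $q\ge0$. The functions $\Phi,\Phi',\Phi''$ are positive and increasing, and

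$$\Phi''\le\beta\Phi',\qquad\Phi'\le\beta\Phi,\qquad\Phi''(q+M)\le\alpha e^{\alpha M}\big(\Phi'(q)+\alpha/\lambda\big),\tag{4}$$

$$\Phi''(q)\le2\alpha\Phi'(q)\quad\text{and}\quad\Phi(q)\ge\frac{e^{\alpha q}}{4\lambda}\qquad\text{for }q\ge1/\alpha.\tag{5}$$

Also $\Phi(-F)\le1/T$ and $A\Phi'(1/\alpha)\le e$.

Let $\nu_*$ be the first $t$ with $\Phi'(Q_t)>T^2$, or $T$ if there is none. For $t\le\nu_*$ we have $w_t=\Phi'(Q_{t-1})$. The variables $Q_t,P_t,Y_t$ have deterministic bounds, so the expectations below exist.

**Drift.** Fix $t\le\nu_*$. Put $q=Q_{t-1}$, $y=q+v_t^\circ-r$ and $\varepsilon'=\min\{\varepsilon_t,M-v_t^\circ\}$. Since $v_t\le v_t^\circ\le1\le M$,

$$\min\{\tilde v_t,M\}\le v_t^\circ+\varepsilon',\qquad\varepsilon'\le\varepsilon_t,\qquad|\varepsilon'|\le|\varepsilon_t|.$$

It follows that $\Phi(Y_t)\le\Phi(y+\varepsilon')+1/T$. Both $y$ and $y+\varepsilon'$ are at most $q+M$, so Taylor's theorem and (4) give

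$$\mathbb E[\Phi(y+\varepsilon')\mid\mathcal F_t]\le\Phi(y)+r_0(w_t+\alpha/\lambda)\le\Phi(y)+r_0w_t+4/T.$$

Next, $y\le q+1$. Between $q$ and $y$ we therefore have $\Phi''\le\beta e^\beta w_t\le w_t/(8B)$, and

$$\Phi(y)-\Phi(q)\le w_t(v_t^\circ-r)+w_t\frac{(v_t^\circ)^2+r^2}{8B}.$$

Combining these bounds with (3),

$$\mathbb E[\Phi(Y_t)-\Phi(Q_{t-1})\mid\mathcal F_t]\le w_t\big(\varphi(v_t^\circ)-b\big)+5/T.\tag{6}$$

**Peaks.** Step 3 gives $Y_t-Q_t=2A\alpha(P_t-P_{t-1})$, and $Q_t=P_t$ whenever the peak rises. By convexity and (5),

$$\Phi(Y_t)-\Phi(Q_t)\ge2A\alpha\,\Phi'(P_t)(P_t-P_{t-1})\ge A\big(\Phi'(P_t)-\Phi'(P_{t-1})\big).\tag{7}$$

Sum (6) and (7) up to a stopping time $\nu\le\nu_*$, and apply (2). Because $\max_{t\le\nu}w_t\le\Phi'(P_\nu)$, the peak terms cancel:

$$\mathbb E\big[\mathrm{Reg}_\nu/R+\Phi(Q_\nu)\big]\le1+5+1/T+e\le10.\tag{8}$$

Since $\mathrm{Reg}_\nu\ge-T$, we get $\mathbb E\Phi(Q_\nu)\le10+T/R\le4e^{\lambda/2}$.

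On $\{\nu_*<T\}$, (4) gives $\Phi(Q_{\nu_*})\ge16T^2$. This event therefore has probability at most $1/T$, and the rounds after $\nu_*$ add at most $1$ to the expected regret and violation. With (8), this proves the regret bound.

For $x\ge1/\alpha$, stop when $P_t$ first exceeds $x$, or at $\nu_*$. By (5), $\mathbb P(P_{\nu_*}>x)\le16\lambda e^{\lambda/2-\alpha x}$. Integrating,

$$\alpha\,\mathbb EP_{\nu_*}\le\lambda/2+\log\lambda+4.\tag{9}$$

**True windows.** The update and $v_t\le1$ imply

$$v_t\le Q_t-Q_{t-1}+2A\alpha(P_t-P_{t-1})+r+[\varepsilon_t-\theta/\alpha]_+-\varepsilon_t.$$

Sum this over a window inside $[1,\nu_*]$ and maximize over windows. Doob's $L^2$ inequality bounds the expected contribution of the last term by $4\sigma\sqrt T$. Thus

$$\mathbb E\,\mathrm{WCV}_T\le(1+2A\alpha)\mathbb EP_{\nu_*}+F+rT+\sum_t\mathbb E[\varepsilon_t-\theta/\alpha]_++4\sigma\sqrt T+1.$$

By (9) and $1/\alpha\le\sigma\sqrt{T/\lambda}+A$, the first two terms total at most
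$$\tfrac12\sigma\sqrt{T\lambda}+O(\sigma\sqrt T+A\log T).$$
Using $e^{\alpha M}\le1+4\theta+4\alpha$ and $\alpha\sigma\sqrt{T\lambda}\le\lambda$, we also have
$$rT\le(\tfrac12+2\theta)\sigma\sqrt{T\lambda}+O(\lambda+bT).$$

For $\theta=1/4$, the inequality $[x-c]_+\le x^2/(4c)$ bounds the clipping sum by $\sigma\sqrt{T\lambda}$. This gives $\kappa=5/2$.

For light noise and $\theta=\lambda^{-1/2}$, the inequality $[x-c]_+\le x^4/c^3$ bounds that sum by $3\sigma\lambda^3/\sqrt T=O(\sigma)$. Moreover $2\theta\sigma\sqrt{T\lambda}=2\sigma\sqrt T$. This gives $\kappa=1$. ∎

## C The Newton learner

We show that Algorithm 2 is $(R,A,B,b)$-curved with

$$A=8Bd\log(1+32BdT^5),\qquad b=\frac{\sigma^4}{B^3}+\frac{\sigma\tau+\tau^2}B.$$

Since $A=O(Bd\log(dT))$ and $bT=O(B+\sigma\sqrt T)$, Theorem 4.2 then follows from Proposition 4.1.

Put $\chi_t=1+\bar v_t/(2B)\in[0,2]$ and $\tilde a_t=\langle\tilde q_t,x_t-u\rangle$.

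**Lemma C.1 (One-round credit).** $\mathbb E[\chi_t\tilde a_t-\tilde a_t^2/(4B)\mid\mathcal F_t]\ge\varphi(v_t^\circ)-b$.

*Proof.* Condition on $\mathcal F_t$ and drop the index. Clipping is $1$-Lipschitz, so $\operatorname{Var}\bar v\le\sigma^2$. Also $\operatorname{Var}\tilde a\le\tau^2$. By Cauchy–Schwarz, the left side is at least $V-(\sigma\tau+\tau^2)/B$, where

$$V=a\,\mathbb E\chi-\frac{a^2}{4B}.$$

If $v<-B$, then $V\ge-3\ge-7B/8=\varphi(-B)\ge\varphi(v^\circ)$.

Otherwise $v=v^\circ$ and $|\mathbb E\bar v-v|\le\mathbb E[|\varepsilon|-B]_+\le\sigma^2/(4B)$. By (1), $s=a-v\ge0$ and $|a|\le1$. Therefore

$$V\ge a-\frac s{2B}+\frac{a^2}{4B}-\frac{|a|\sigma^2}{8B^2}\ge\varphi(a)-\frac s{2B}-\frac{\sigma^4}{32B^3}.$$

Finally, $\varphi(a)-\varphi(v)\ge s\varphi'(v)\ge3s/4\ge s/(2B)$. ∎

The projection inequality in the $S_t$-norm telescopes to

$$\sum_{t\le\nu}\langle g_t,x_t-u\rangle\le\frac12+\sum_{t\le\nu}\Big(\frac{w_t\tilde a_t^2}{4B}+\frac{\|\tilde p_t\|^2}{R^2}+4w_t^2\,\tilde q_t^\top S_t^{-1}\tilde q_t\Big).\tag{10}$$

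The terms $\|\tilde p_t\|^2/R^2$ have total expectation at most $1/4$. By the matrix determinant lemma,

$$\frac{w_t}{2B}\tilde q_t^\top S_t^{-1}\tilde q_t=1-\frac{\det S_{t-1}}{\det S_t}\le\log\frac{\det S_t}{\det S_{t-1}}.$$

Write $W=\max_{t\le\nu}w_t$, $X=\sum_{t\le T}\|\tilde q_t\|^2$ and $N=32BdT^3$. The last terms of (10) sum to at most

$$8BdW\log(1+T^2X)\le AW+8BdT^2X/N,$$

where we used $1+T^2X\le(1+T^2N)(1+X/N)$. The final summand has expectation at most $1/4$. Take expectations in (10). Convexity of $\ell_t$ and Lemma C.1 give (2). ∎

## D The value-only learner

Sections D.1–D.3 treat an auxiliary problem without budget constraints. On round $t$ there are $\mathcal H_t$-measurable convex functions $f_t^1,f_t^2$ on $\mathcal K$, whose sum $f_t$ has oscillation at most $2$. The learner sees a scalar $o_t$ and a vector $\pi_t$ satisfying

$$n_t:=|o_t|+\|\pi_t\|\le2,\qquad\big|\mathbb E[o_t|\mathcal F_t]-f_t^1(x_t)\big|+\big\|\mathbb E[\pi_t|\mathcal F_t]-\nabla f_t^2(x_t)\big\|\le\frac2T.\tag{11}$$

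Here $\nabla$ denotes a subgradient. Under value-only feedback, $f_t^2=0$ and $\pi_t=0$. Write $\bar f_t=\mathbb E[f_t(x_t)\mid\mathcal H_t]$, and set

$$J=\lceil12d\log T\rceil,\quad\delta=\frac1{1280d^2J},\quad L=\frac{2d}\delta,\quad U=6dL,\quad\Delta=9UJ,\quad\Gamma=20J\Delta.$$

Thus $\Gamma=O(d^7\log^3T)$.

### D.1 Tilted tangent planes

Let $C\subseteq\mathcal K$ be the current region, a convex body. By John's theorem there are affine coordinates in which $\mathbb B\subseteq C\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. We work in these coordinates. Since $\mathcal K$ has diameter at most $1$, the change of coordinates does not increase gradient norms. The bounds in (11) therefore persist.

Given a center $m\in(1-2\delta)C$, draw a fair bit $\iota$. Draw $Z$ uniformly from the unit sphere $\mathbb S$ if $\iota=1$, and from $\mathbb B$ if $\iota=0$. Play $X=m+\delta Z$, which is interior to $C$.

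For $f=f_t$ and $a\in\mathbb B$, define

$$N_t(a,y)=\mathbb E_{\mathbb B}\Big[(1+\langle a,Z\rangle)\big(f(X)+\langle\nabla f(X),y-X\rangle\big)\Big]-\bar f_t.$$

The weight $1+\langle a,Z\rangle$ is nonnegative and has mean one. Hence

$$N_t(a,y)\le f_t(y)-\bar f_t\qquad\text{for all }y\in\mathcal K.\tag{12}$$

Put $\phi(z)=f(m+\delta z)$, which is Lipschitz on $\mathbb B$. For any polynomial $\omega$, the divergence theorem gives

$$\mathbb E_{\mathbb B}[\omega\,\partial_j\phi]=d\,\mathbb E_{\mathbb S}[\omega\phi Z_j]-\mathbb E_{\mathbb B}[\phi\,\partial_j\omega].\tag{13}$$

Define
$$g=\mathbb E_{\mathbb B}\nabla f(X),\qquad H=\mathbb E_{\mathbb B}[Z\nabla f(X)^\top],\qquad c=\mathbb E_{\mathbb B}[Z(\phi-\langle\nabla\phi,Z\rangle)].$$
By (13), $\delta\operatorname{tr}H=d(\mathbb E_{\mathbb S}\phi-\mathbb E_{\mathbb B}\phi)$. Since $\bar f_t=\frac12(\mathbb E_{\mathbb S}\phi+\mathbb E_{\mathbb B}\phi)$,

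$$N_t(a,y)=\langle g,y-m\rangle-\Big(1+\frac1{2d}\Big)\delta\operatorname{tr}H+\langle a,H(y-m)+c\rangle.\tag{14}$$

Let $\widehat N_t$ be (14) with $g,H,c$ replaced by

$$\begin{aligned}
\hat g&=\tfrac{2d}\delta\,\iota\,o\,Z+2(1-\iota)\pi,\\
\widehat H&=\tfrac{2o}\delta\big(d\,\iota ZZ^\top-(1-\iota)I\big)+2(1-\iota)Z\pi^\top,\\
\hat c&=2o\big((d+2)(1-\iota)-d\,\iota\big)Z+\delta(1-\iota)\big((1-\|Z\|^2)\pi-2\langle\pi,Z\rangle Z\big).
\end{aligned}$$

These estimators are unbiased when $o=f^1(X)$ and $\pi=\nabla f^2(X)$. To check this, use (13) with $\omega=1,z_i,z_iz_j$ for $f^1$, and with $\omega=1-\|z\|^2$ for $f^2$.

Each estimator is linear in $(o,\pi)$ and has norm at most $Ln_t$, using the operator norm for matrices. So on $\mathbb B\times d\,\mathbb B$,

$$|\widehat N_t|\le Un_t,\qquad\big|\mathbb E[\widehat N_t\mid\mathcal H_t]-N_t\big|\le2U/T.\tag{15}$$

### D.2 The cutting algorithm

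Time is divided into *blocks*, blocks into *runs*, and runs into *epochs*. A run starts with $C_1=\mathcal K$. Epoch $j$ keeps its region $C_j$ and its coordinates fixed, and starts from $m=0$. Summing over its rounds so far, define

$$\widehat\Psi_j(y)=\max_{a\in\mathbb B}\sum_t\widehat N_t(a,y),\qquad\Psi_j(y)=\max_{a\in\mathbb B}\sum_tN_t(a,y).$$

Regard these as continuous convex functions on the original space. They are frozen when the epoch ends. Let $\widehat\Psi$ and $\Psi$ be their sums over the epochs of the current run.

> **Algorithm 3: cutting primal learner.** Play as in Section D.1. Move the center to the Euclidean projection of $m-(d/L)\hat g$ onto $(1-2\delta)C_j$. Then apply the first rule whose condition holds.
>
> 1. If $\sum n_t^2\ge1$ over the block, start a new block.
> 2. If $\min_{C_j}\widehat\Psi>\Gamma/4$, start a new run.
> 3. If $\max\{\|\sum\hat g_t\|,\|\sum\widehat H_t\|\}\ge8d\Gamma$ over the epoch, start a new epoch on $C_{j+1}=C_j\cap\{\widehat\Psi_j\le\Gamma\}$. If $j=J$, start a new run instead.
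>
> New blocks may also be imposed at predictable times.

### D.3 Regret within a block

**Lemma D.1.** With probability at least $1-1/(6T^3)$, every initial segment of every block satisfies $\sum_t(\bar f_t-f_t(y))\le\Gamma$ for all $y\in\mathcal K$.

*Proof.* Within a block, $\sum n_t^2\le5$.

**Step 1: the models are accurate.** Fix a starting round, a sign, and a pair $(a,y)\in\mathbb B\times d\,\mathbb B$. The variables $\zeta_t=\pm\widehat N_t(a,y)/(4U)$ lie in $[-\frac12,\frac12]$, where $e^{\zeta-\zeta^2}\le1+\zeta$. Hence
$$\exp\sum_t\big(\zeta_t-\zeta_t^2-\mathbb E[\zeta_t\mid\mathcal H_t]\big)$$
is a supermartingale. The probability that it ever exceeds $e^J$ is at most $e^{-J}$.

Take a union bound over starting rounds, signs, and $(a,y/d)$ in a product of two $\frac14$-nets of $\mathbb B$, each of size at most $9^d$. The failure probability is at most $2T\,81^de^{-J}\le1/(6T^3)$.

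For a function affine in each variable, the supremum of its absolute value is at most twice its maximum on this product. By (15), outside the failure event we therefore have, at all times,

$$|\widehat\Psi_j-\Psi_j|\le8U(J+\tfrac5{16})+2U\le\Delta\quad\text{on }C_j.\tag{16}$$

**Step 2: each model is nearly nonnegative on its region.** By (14),
$$\widehat\Psi_j(y)=l(y)+\Big\|\Big(\sum\widehat H_t\Big)y+c'\Big\|,$$
where $c'$ is a vector and $l=\sum\widehat N_t(0,\cdot)$ is affine with slope $\sum\hat g_t$. By rule 3, both sums always have norm at most $8d\Gamma+2L\le9d\Gamma$.

For $y\in C_j$, the projected gradient inequality gives
$$\sum_t\langle\hat g_t,m_t-(1-2\delta)y\rangle\le\frac{dL}2+\frac{5dL}2=3dL.$$
Using $\|y\|\le d$ and $|\operatorname{tr}H|\le d\|H\|$, we obtain the deterministic bound

$$\widehat\Psi_j\ge l\ge-3dL-\big(2\delta d+\tfrac32\delta d\big)9d\Gamma\ge-\Delta\quad\text{on }C_j.\tag{17}$$

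**Step 3: there are few cuts.** Suppose rule 3 fires. Since rule 2 did not, some $y_0\in C_j$ has $\widehat\Psi(y_0)\le\Gamma/4$. By (17),
$$\widehat\Psi_i(y_0)\le\Gamma/4+J\Delta=0.3\,\Gamma\qquad\text{for every }i\le j.$$
So $y_0$ survives the cut and $C_{j+1}$ has interior. In particular, the algorithm is always well defined. From now on assume (16).

On $C_{j+1}$ we have $-\Delta\le l\le\Gamma$, and the norm term of $\widehat\Psi_j$ is at most $2\Gamma$. One of the two slopes has norm at least $8d\Gamma$. Hence $C_{j+1}$ lies in a slab of width $1/(2d)$.

Every hyperplane section of $C_j$ has area at most $\frac d2\operatorname{vol}C_j$, because $C_j$ contains cones over that section with total height at least $2$. Each cut therefore removes at least half the volume.

On the other hand, let $y=(1-\frac1T)y_0+\frac1Ty'$ with $y'\in\mathcal K$. By (12), $\Psi_i(y')\le2T$. Convexity and (16) give $\Psi_i(y)\le0.3\Gamma+\Delta+2$. If $y\in C_i$, then (16) yields $\widehat\Psi_i(y)\le\Gamma$, so $y\in C_{i+1}$. By induction, $C_{j+1}$ contains a translate of $\mathcal K/T$.

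Comparing volumes gives $j\le d\log_2T<J$. So the last clause of rule 3 is never used.

**Step 4: removed points cause no regret.** Consider the end of a round, before the rules are applied. Before this round, some $y_0\in C_j$ had $\widehat\Psi(y_0)\le\Gamma/4$. This is trivial on the first round of a run, and otherwise follows from rule 2 and Step 3. By (15) and (16), we now have
$$\Psi(y_0)\le\Gamma/4+2U+J\Delta<\Gamma/2.$$

Let $y\in\mathcal K\setminus C_j$, and let $y_1$ be the last point of $C_j$ on the segment from $y_0$ to $y$. Then $\widehat\Psi_i(y_1)=\Gamma$ for some $i<j$. By (16) and (17),
$$\Psi(y_1)\ge\Gamma-2J\Delta>\Gamma/2>\Psi(y_0).$$
Convexity gives $\Psi(y)\ge\Psi(y_1)>0$.

For $y\in C_j$, the same two bounds give $\Psi(y)\ge-2J\Delta\ge-\Gamma$. If rule 2 fires, they give $\Psi(y)\ge\Gamma/4-J\Delta>0$.

By (12), the run's regret against $y$ is at most $-\Psi(y)$. Thus every run ended by rule 2 has nonpositive regret, and the last run of the segment has regret at most $\Gamma$. ∎

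### D.4 Proof of Theorem 4.3

Set

$$B=4(1+\sigma\sqrt T),\qquad A=576\Gamma^2B,\qquad R=8\Gamma\sqrt T,\qquad b=\frac{\sigma^2}{8B}.$$

By Proposition 4.1, it suffices to construct an $(R,A,B,b)$-curved learner.

**A curved constraint.** Let $h(v)=v+v^2/(4B)$ for $v\ge-2B$, and $h(v)=-B$ for $v<-2B$. This function is convex and nondecreasing, with $h(0)=0$. Its derivative is $1/(2B)$-Lipschitz, so
$$0\le\mathbb E[h(\tilde v_t)\mid\mathcal F_t]-h(v_t)\le\frac{\sigma^2}{4B}.$$
Also $0\le h(\tilde v_t)-h(\bar v_t)\le2[\varepsilon_t-B]_++\varepsilon_t^2/(4B)\le3\varepsilon_t^2/(4B)$. Finally, $|h(\bar v_t)|\le\frac32|\bar v_t|$ and $|\bar v_t-v_t^\circ|\le|\varepsilon_t|$. Together these give

$$\big|\mathbb E[h(\bar v_t)\mid\mathcal F_t]-h(v_t)\big|\le\frac{\sigma^2}B,\qquad\mathbb E[h(\bar v_t)^2\mid\mathcal F_t]\le\tfrac92\big((v_t^\circ)^2+\sigma^2\big).\tag{18}$$

**The auxiliary problem.** Let $k_t$ be the least integer $k\ge0$ with $2^k\ge A\max_{s\le t}w_s$, and put $\Xi_t=2^{k_t}/(8\Gamma)$. Then
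$$R\,\Xi_t\ge\sqrt T,\qquad\frac{w_t}{\Xi_t}\le\frac1{72\Gamma B}.$$
Run Algorithm 3 on

$$f_t=\frac{\ell_t/R+w_t\,h\circ\gamma_t}{\Xi_t},$$

starting a new block whenever $k_t$ changes. These functions are convex, with oscillation at most $2$. They are $\mathcal H_t$-measurable because the adversary is blind.

The constraint contributes $w_th(\bar v_t)/\Xi_t$ to $o_t$. For the loss, divide the observation by $R\,\Xi_t$ and project it onto the unit ball. Add the result to $o_t$ if the observation is $\tilde\ell_t$, and use it as $\pi_t$ if the observation is $\tilde p_t$.

Each contribution has size at most $1$. Each also has bias at most $1/T$, by (18) for the constraint and by $[x-1]_+\le x^2/4$ for the loss. So (11) holds.

**Summing the blocks.** For a stopping time $\nu$, let

$$D=\sum_{t\le\nu}\mathbb E\Big[\frac{\ell_t(x_t)-\ell_t(u)}R+w_th(v_t)\,\Big|\,\mathcal H_t\Big].$$

Always $D\le3T^3$, so the failure event of Lemma D.1 contributes at most $1/2$ to $\mathbb ED$.

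Outside that event, $h(\gamma_t(u))\le0$ shows that a block with scale $\Xi$ contributes at most $\Gamma\Xi$ to $D$. Blocks ended by rule 1 have $\sum n_t^2\ge1$. There is at most one other block for each value of $k_t$. Consequently,

$$\mathbb ED\le\frac12+2\Gamma\,\mathbb E\,\Xi_\nu+\Gamma\,\mathbb E\sum_{t\le\nu}\Xi_tn_t^2.$$

The definition of $k_\nu$ gives $2\Gamma\Xi_\nu\le\frac14+A\max_{t\le\nu}w_t$. By (18),

$$\Gamma\Xi_t\,\mathbb E[n_t^2\mid\mathcal F_t]\le\frac{2\Gamma}{R^2\Xi_t}+\frac{w_t}{36B}\mathbb E[h(\bar v_t)^2\mid\mathcal F_t]\le\frac1{4T}+w_t\frac{(v_t^\circ)^2+\sigma^2}{8B}.$$

The tower property gives $\mathbb ED=\mathbb E[\mathrm{Reg}_\nu/R+\sum_{t\le\nu}w_th(v_t)]$. Since $h(v_t)-(v_t^\circ)^2/(8B)=\varphi(v_t^\circ)$, rearranging yields (2). ∎
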